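\documentclass[amsmath,amssymb,prl]{revtex4}

\begin{document}

\title{Grid cells as maximally informative decision boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how a large population of binary neurons should divide up a multidimensional input so as to transmit the most information, when each neuron has its own weak input noise and spikes are rare. The spiking regions may be arbitrary sets. We reduce this question to one variational problem, which does not depend on the input distribution, and solve it in two dimensions for every sufficiently small spike probability. The optimal region is unique up to rigid motions. It is an exact triangular lattice of identical, nearly circular fields, the pattern seen in grid cells. In any dimension $d\ge2$ the optimal fields form an asymptotically densest sphere packing, and the packing density appears in the expansion of the maximal information.
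\end{abstract}

\maketitle

A neuron that either spikes or stays silent cuts the space of its inputs in two, and the efficient coding hypothesis \cite{barlow} asks which cut is best. Sharpee and Bialek \cite{sb} posed this question for one neuron with weak noise and a fixed spike probability. They found that the best boundary has the least probability--weighted area, which makes it flat for Gaussian inputs and curved for exponential ones. Their aim was a theory in which curved boundaries arise by themselves, and they left aside codes that use many neurons. Local optimality conditions for networks were obtained later \cite{fs}, and there is related work on estimation from one--bit measurements \cite{kd}. To our knowledge, the optimal boundaries for a large population in more than one dimension have not been found.

Among the most striking curved boundaries in the brain are those of grid cells, which fire in small fields arranged on a triangular lattice \cite{hafting}. Explanations of this pattern by coding accuracy have assumed much of the geometry. Mathis, Stemmler and Herz \cite{mathis} fix a radial tuning curve, compare lattices and packings of its copies, and find that the densest is best; they note that other tuning shapes, such as bands, can do better in their model. Other treatments also start from a lattice \cite{wei,betermin}, or optimize a different objective \cite{review}. Here we assume no periodicity, no separation into fields and no tuning shape. We prove that all three follow from maximizing information in the model of Ref.~\cite{sb}, once the neurons are many and their spikes are rare.

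Let the input $X\in\mathbb R^d$, $d\ge2$, have a density $P$ with finite second moment, finite Fisher information $J(P)=\int|\nabla P|^2/P$, and entropy $H(P)$. Both Gaussian and two--sided exponential inputs qualify. Neuron $n=1,\dots,N$ has a Borel spiking region $G_n$. Its output $Y_n$ is $1$ if $X+\sigma Z_n\in G_n$ and $0$ otherwise, where the $Z_n$ are independent standard Gaussian vectors. The spike probability, averaged over the population, may be at most $p\in(0,1)$. We write $I_{\max}$ for the supremum of $I(X;Y_1,\dots,Y_N)$ over all such codes, in nats. We fix $p$ and let $\sigma\to0$ with any $N\ge\ln^3(1/\sigma)$.

To describe the regions we measure lengths in units of $\sigma$. A {\em pattern} is a measurable function $g:\mathbb R^d\to[0,1]$. Intermediate values are allowed so that patterns form a compact space in the weak--$*$ topology. With $\phi$ the standard Gaussian density, the tuning curve and Fisher information of a pattern are
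\begin{equation}
f=\phi*g,\qquad j=\frac{|\nabla f|^2}{f(1-f)} ,
\end{equation}
with $j=0$ if $g\equiv0$ or $g\equiv1$. The Gaussian tail bound gives $|\nabla f|\le\bar f\sqrt{2\ln(1/\bar f)}$, where $\bar f=\min(f,1-f)$, so $j(0)$ is a bounded continuous function of $g$.

As in the theory of packings \cite{bowen}, we work with {\em stationary} random patterns, whose law is invariant under translations. A periodic pattern is made stationary by a random shift. We write $\langle\cdot\rangle$ for the expected amount of a quantity per unit volume, and set
\begin{equation}\label{J}
J_d(p)=\max\{\langle j\rangle:\ g\text{ stationary},\ \langle f\rangle\le p\}.
\end{equation}
The {\em local pattern} of a code is $y\mapsto1_{G_n}(X+\sigma y)$ with $n$ uniformly random. It is the region of a typical neuron, seen from a typical input. We prove three results, of which the last is the main one.

\medskip\noindent{\bf Theorem 1.} {\em In the limit above,
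\begin{equation}\label{Imax}
I_{\max}=H(P)+\frac d2\ln\frac{N J_d(p)}{2\pi e\,d\,\sigma^2}+o(1).
\end{equation}
If a sequence of codes attains this value up to $o(1)$, then every limit law of its local patterns is a maximizer in Eq.~(\ref{J}).}

\medskip\noindent{\bf Theorem 2.} {\em Let $\Delta_d$ be the greatest density of a sphere packing in $\mathbb R^d$. As $p\to0$,
\begin{equation}\label{expansion}
J_d(p)=dp-(c_d+o(1))\,p\,(p/\Delta_d)^{2/d}\ln(1/p),
\end{equation}
where $c_2=1/2$ and $c_d=4/(d+2)$ for $d\ge3$. Every maximizer is supported in balls of radius $o(1)$, centered on a packing of spheres of diameter $\ell\sim4\sqrt{\ln(1/p)/d}$ whose mean density is $\Delta_d-o(1)$.}

\medskip\noindent{\bf Theorem 3.} {\em There is $p_0>0$ such that for each $p<p_0$ there is a set $G^{(p)}\subset\mathbb R^2$ with the following properties. It is the union of the translates of one strictly convex, sixfold symmetric domain by a triangular lattice. A stationary pattern attains $J_2(p)$ if and only if it is almost surely the indicator of a set congruent to $G^{(p)}$. As $p\to0$, the lattice spacing is asymptotic to $\sqrt{8\ln(1/p)}$ and the domain, rescaled, tends to a disc.}

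\medskip
Weak convergence of patterns to an indicator implies local $L^1$ convergence. So in every asymptotically optimal planar code with $p<p_0$, a typical neuron looks, near a typical input, like the grid cell $G^{(p)}$.

We begin with Theorem 1. The link between mutual and Fisher information is classical \cite{fisher}, and we need only make it uniform over codes. Stam's inequality \cite{stam} says that a density with Fisher information $J$ has entropy at least $(d/2)\ln(2\pi ed/J)$. We apply it to the law of $X$ given the outputs. This law has mean Fisher information $J(P)+N\bar\jmath/\sigma^2$, where $\bar\jmath$ is the mean of $j(0)$ for the local pattern. Jensen's inequality then gives Efroimovich's bound,
\begin{equation}
I\le H(P)+\frac d2\ln\frac{J(P)+N\bar\jmath/\sigma^2}{2\pi ed}.
\end{equation}
Shifting the local pattern by $y$ changes its law by at most $\int|P(x+\sigma y)-P(x)|\,dx\to0$. Its limit laws are therefore stationary, and they have $\langle f\rangle\le p$. This proves the upper bound in Eq.~(\ref{Imax}) and, given the matching lower bound, the statement about limit laws. The lower bound is attained by drawing almost all regions from an optimal pattern and spending a vanishing fraction of the neurons on locating $X$ roughly; the construction is in note \cite{decoder}.

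We now study Eq.~(\ref{J}). Below, $c$ and $C$ are positive constants that depend only on $d$. Given a spike at input $x$, the noisy input has posterior density $g(y)\phi(x-y)/f(x)$, with mean $m(x)=x+\nabla f/f$. Define
\begin{equation}
u(x)=\int g(y)\,|y-m(x)|^2\phi(x-y)\,dy,\qquad q=\frac{|\nabla f|^2}{1-f}.
\end{equation}
Differentiating $f$ twice gives a form of Brown's identity \cite{brown},
\begin{equation}\label{identity}
j=df+\nabla^2f-(u-q),\qquad\text{so that}\qquad \langle j\rangle=d\langle f\rangle-\langle u-q\rangle .
\end{equation}
The task is thus to make $\langle u-q\rangle$ small.

Two inequalities control this loss. First, among functions $0\le g\le1$ of integral $v$, a ball has the least moment of inertia:
\begin{equation}\label{ball}
\int g(y)|y-z|^2dy\ge\beta_d\,v^{1+2/d},\qquad \beta_d=\frac d{d+2}\,\omega_d^{-2/d},
\end{equation}
for every $z$, where $\omega_d$ is the volume of the unit ball. In particular $u\ge cf^{1+2/d}$. Second, there is an absolute constant $\theta<1$ such that, at every point,
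\begin{equation}\label{theta}
q\le\theta u .
\end{equation}

To prove Eq.~(\ref{theta}), take $x=0$ and $m\neq0$. Integrating out the directions orthogonal to a plane containing $m$ preserves $q$ and cannot raise $u$, so we may take $d=2$. Put
\[
\tau=\frac u{2f},\qquad t=\frac{|m|^2}{2(1-f)},\qquad \rho=\frac uq=\frac\tau{ft}.
\]
Bessel's inequality gives $|\nabla f|^2\le f(1-f)$, that is, $ft\le1/2$. Hence $\rho\ge4/3$ if $\tau\ge2/3$. Otherwise let $\gamma$ be the Gaussian density with mean $m$ and covariance $\tau I$, and let $\psi=\ln[\phi/(f\gamma)]$. The posterior density is $a\gamma$ for some function $0\le a\le e^\psi$. Since $\psi$ is an isotropic quadratic, it has the same mean under $\gamma$ and $a\gamma$. Computing this mean in both ways,
\[
\ln\rho+(1-\rho)ft+(1+\ln t-t)=\int[1+a(\psi-1)]\,\gamma\ge\int[1-e^\psi(1-\psi)_+]\,\gamma .
\]
The last bracket is nonnegative, and is bounded away from zero outside any neighborhood of $\psi=0$. Under $\gamma$ the variable $\psi$ has density at most $1/(1-\tau)\le3$. So the right side is at least an absolute constant $c$. Since $1+\ln t\le t$ and $ft\le1/2$, this excludes $\rho\le1$, and then gives $\ln\rho\ge c$, as required.

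We impose the spike constraint with a small Lagrange multiplier $\lambda>0$, and minimize
\begin{equation}
\Omega=\langle u-q-\lambda f\rangle
\end{equation}
over stationary patterns. A minimizer exists by compactness. From here on, asymptotic notation refers to $\lambda\to0$, and
\[
\ell=\sqrt{8\ln(1/\lambda)} .
\]

The first step is to show that a minimizer breaks into small, well separated fields. Let $R(y)=\int|m(x)-y|^2\phi(x-y)\,dx$ be the risk of the estimator $m$ at $y$, so that $\langle u\rangle=\langle gR\rangle$. For $|y-y'|=D$, Le Cam's two--point argument \cite{lecam} gives
\begin{equation}
R(y)+R(y')\ge\frac{D^2}2\int\min\{\phi(x-y),\phi(x-y')\}\,dx=D^2\Phi(-D/2),
\end{equation}
where $\Phi$ is the normal distribution function. The right side is at least $0.3D^2$ for $D\le1$, and at least $c\ell\lambda$ for $1\le D\le\ell+1/\ell$. Fix a large constant $K$. For small $\lambda$, the set $\{R\le K^2\lambda\}$ therefore falls into clusters of diameter at most $3K\sqrt\lambda$, separated by at least $\ell+1/\ell$.

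Let $g'$ be the restriction of $g$ to those clusters on which its integral is at most $(K\lambda)^{d/2}$, and let $g''=g-g'$. Primes will mark the quantities that belong to these two stationary patterns. We claim that
\begin{equation}\label{prune}
\Omega(g)\ge\Omega(g')+\lambda\langle g''\rangle .
\end{equation}
Posterior means minimize squared error, so $\langle u\rangle\ge\langle u'\rangle+\langle g''R\rangle$ and $\langle u''\rangle\le\langle g''R\rangle$. Also $f'$ and $\nabla f'$ tend to zero uniformly, and
\[
q\le q'+q''+o(1)\,u''+C(f'+|\nabla f'|)(f''+|\nabla f''|).
\]
Where $f''<1/2$, this holds because $q$ is a smooth function of $(f,\nabla f)$ that vanishes at zero. Where $f''\ge1/2$, it holds because $u''\ge c$ and $q$ is uniformly continuous on the attainable values of $(f,\nabla f)$. We apply Eq.~(\ref{theta}) to $g''$ and use $\phi+|\nabla\phi|\le Ce^{-|x|^2/3}$ to obtain
\[
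\Omega(g)-\Omega(g')\ge\Big\langle g''\Big[\tfrac12(1-\theta)R-\lambda-C\,g'*e^{-|x|^2/6}\Big]\Big\rangle .
\]
Outside the clusters, $R>K^2\lambda$ and the convolution is at most $2K\lambda$. On a discarded cluster of mass $v$, the convolution is $o(\lambda)$. Moreover, replacing $\phi(x-y)$ by its minimum over $y$ in the cluster and using Eq.~(\ref{ball}) gives $\int gR\ge\frac12\beta_dv^{1+2/d}\ge\frac12\beta_dK\lambda v$ there. In both cases the bracket contributes at least $\lambda$ per unit mass once $K=K(d)$ is large. This proves Eq.~(\ref{prune}).

A minimizer therefore has $g''=0$. It is a sum of {\em fields} $g_i$ with masses $v_i$, each supported within $3K\sqrt\lambda$ of its centroid $x_i$. We call the centroids {\em sites}; they are at least $\ell$ apart.

Consider any pattern made of fields of radius $O(\sqrt\lambda)$ whose sites are at least $\ell$ apart. Let $V_i$ be the Voronoi cell of $x_i$, and let $Q_i=\int g_i|y-x_i|^2dy$. On the ball $|x-x_i|\le\ell/3$ we have $u\ge(1-o(1))Q_i\phi(x-x_i)$. The integral of $q$ over this ball is $v_i^2\int|\nabla\phi|^2+o(\lambda^d)$. This is negligible for $d\ge3$, while $\int|\nabla\phi|^2=1/4\pi$ for $d=2$. Elsewhere $u-q\ge0$. Thus
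\begin{equation}\label{cell}
\int_{V_i}(u-q)\ge\kappa_dv_i^{1+2/d}-o(\lambda^{1+d/2}),\qquad
\kappa_2=\frac1{4\pi},\quad \kappa_d=\beta_d\ \ (d\ge3).
\end{equation}

This is enough for Theorem 2. The function $\lambda v-\kappa_dv^{1+2/d}$ is largest at $v_0=[d\lambda/((d+2)\kappa_d)]^{d/2}$, and there are at most $\varrho=\Delta_d/[\omega_d(\ell/2)^d]$ sites per unit volume. This gives the lower bound in
\begin{equation}\label{minOmega}
\min\Omega\sim-\frac2{d+2}\,\lambda v_0\varrho .
\end{equation}
For the upper bound, fix $\epsilon>0$ and put balls of volume $v_0$ at the centers of a nearly densest periodic packing with minimum distance $(1+\epsilon)\ell$. Replacing $m(x)$ by the site nearest to $x$ can only raise $u$. The contribution of field $i$ to $\langle u\rangle$ is then at most
\[
Q_i+Cv_0\sum_{k\ne i}|x_k-x_i|^2e^{-(|x_k-x_i|-o(1))^2/8}=Q_i+o(\lambda v_0).
\]
The contribution to $\langle q\rangle$ is at least the integral computed above. Letting $\epsilon\to0$ completes Eq.~(\ref{minOmega}). By Eq.~(\ref{cell}) and Jensen's inequality, a minimizer must have $(1-o(1))\varrho$ sites per unit volume, with mean mass $(1+o(1))v_0$. Hence
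\begin{equation}\label{rates}
\langle f\rangle\sim v_0\varrho,\qquad \langle u-q\rangle\sim\frac d{d+2}\,\lambda\langle f\rangle .
\end{equation}

To remove the multiplier, let $E(p)$ be the minimum of $\langle u-q\rangle$ subject to $\langle f\rangle=p$. Mixing patterns shows that $E$ is convex. It is positive for $p>0$ by Eqs.~(\ref{ball}) and (\ref{theta}). Since $\min\Omega<0$ for every small $\lambda$, we have $E(p)/p\to0$, so the slopes of $E$ tend to zero with $p$. For small $p$ it follows that $J_d(p)=dp-E(p)$, that the constraint in Eq.~(\ref{J}) is saturated, and that every maximizer minimizes $\Omega$ when $\lambda$ is a subgradient of $E$ at $p$. Equation (\ref{rates}) gives $\ln\lambda\sim(2/d)\ln p$, and eliminating $\lambda$ gives Eq.~(\ref{expansion}). This proves Theorem 2.

We turn to the plane, where the minimizer can be found exactly. As in earlier crystallization theorems \cite{theil}, we compare with the best perfect crystal and show that every strain and every defect has a cost. Here the fields also vary in mass and shape, and their interaction is neither pairwise nor of finite range.

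A field of mass $\pi r^2$, seen in an orthonormal frame at its site, has {\em shape} $\nu(y)=g_i(ry)$. Let $\mathcal S$ be the set of functions $0\le\nu\le1$ supported in $|y|\le3K$, with $\int\nu=\pi$ and $\int y\nu=0$. In a minimizer, every field of mass at least $\pi\lambda$ has its shape in $\mathcal S$. A {\em crystal} repeats one field, of mass $v\in[\pi\lambda,3\pi\lambda]$ and sixfold symmetric shape $\nu\in\mathcal S$, on a triangular lattice of spacing $D\in[\ell,2\ell]$. By compactness some crystal $(v_*,D_*,\nu_*)$ has the least $\Omega$ among crystals. We call this value $-\Pi$ and mark the quantities of this crystal by a star. The proof of Eq.~(\ref{minOmega}) shows that $\Pi A\sim\pi\lambda^2$, where $A=\sqrt3\,\ell^2/2$.

For a minimizer or a crystal, define the cell energies
\begin{equation}
\mathcal E_i=\int_{V_i}(u-q)-\lambda v_i+\Pi|V_i|,\qquad\text{so that}\qquad
\Omega+\Pi=\Big\langle\sum_i\mathcal E_i\Big\rangle+\Pi\Pr(g\equiv0).
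\end{equation}
Every crystal has $\mathcal E_i\ge0$, with equality for the starred one. Equation (\ref{cell}) gives
\begin{equation}\label{crude}
\mathcal E_i\ge\frac{(v_i-2\pi\lambda)^2}{4\pi}+\Pi\,(|V_i|-A)-o(\lambda^2).
\end{equation}
We always have $|V_i|\ge A$, and near equality forces a nearly regular hexagon \cite{voronoi}. In particular $v_*\sim2\pi\lambda$ and $D_*\sim\ell$.

Fix a small $\epsilon>0$, independent of $\lambda$. Call a site {\em good} if its mass is $v_*(1+\alpha)$ and it has exactly six Voronoi neighbors, at squared distances $D_*^2(1+\eta_a)$ and polar angles $\Theta+a\pi/3+\vartheta_a$, where $a=0,\dots,5$ and
\[
\sum_a\vartheta_a=0,\qquad |\alpha|,\ |\eta_a|,\ |\vartheta_a|\le\epsilon .
\]
A {\em defect} is a site that is not good or has a neighbor that is not good. By Eq.~(\ref{crude}), every site has $\mathcal E_i\ge-o(\lambda^2)$, and a site that is not good has $\mathcal E_i\ge c_\epsilon\lambda^2$. Each defect lies within $2\ell$ of such a site, so, after decreasing $c_\epsilon$,
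\begin{equation}\label{defects}
\Big\langle\sum_{\rm defects}\mathcal E_i\Big\rangle\ge c_\epsilon\lambda^2\,\langle\#\,\text{defects}\rangle .
\end{equation}

Each site that is not a defect has six directed {\em bonds} to its neighbors. Bond $a$ carries the frame at angle $\Theta+a\pi/3$, and the {\em state}
\[
s=(\alpha,\eta_a,\vartheta_a,\nu-\nu_*),
\]
where $\nu$ is the shape of the site's field in that frame. We use the $L^1$ norm for the last component, so states are bounded. Let $T$ turn a bond to the next one at the same site. Let $S$ reverse a bond, unless it ends at a defect, in which case $S$ leaves it fixed. Every word $w$ in $S$ and $T$ permutes the bonds, moves them a bounded distance, and commutes with translations. Hence
\begin{equation}\label{transport}
\Big\langle\sum_\delta F(w\delta)\Big\rangle=\Big\langle\sum_\delta F(\delta)\Big\rangle
\end{equation}
for every bounded, translation covariant function $F$ of the bonds $\delta$. Let $t_\delta=\|s_\delta\|$, plus $1$ if $\delta$ ends at a defect. We measure the disorder around $\delta$ by
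\[
\Sigma_\delta=\sum_w4^{-|w|}\,t_{w\delta}^2 ,
\]
where $|w|$ is the length of the word. The weights sum to $2$.

At a site $i$ that is not a defect, write $\mathcal E_i=U+\mathcal R$, with
\begin{equation}\label{U}
U=Q_i-\frac{v_i^2}{4\pi}-\lambda v_i+\Pi|V_i|+\sum_aW(v_i,v_a,D_a).
\end{equation}
Here $v_a$ and $D_a$ are the mass and distance of neighbor $a$. The function $W(v,v',D)$ is the loss from confusing two point masses at $0$ and $z$, with $|z|=D$, counted on one side of their bisector:
\begin{equation}\label{W}
W=D^2\!\!\int_{|x|<|x-z|}\frac{vv'\phi(x)\phi(x-z)\,dx}{v\phi(x)+v'\phi(x-z)}
=D\sqrt{\frac{vv'}{2\pi}}\;e^{-D^2/8}\int_0^\infty\frac{e^{-2\tau^2/D^2}\,d\tau}{\cosh[\tau+\frac12\ln(v/v')]} .
\end{equation}
We claim that there are fixed linear functionals $\mathcal R_w$ such that, for any bond $\delta$ at $i$,
\begin{equation}\label{remainder}
\mathcal R=\mathcal R_*+\sum_w\mathcal R_w(s_{w\delta})+O(\lambda^{2.02}\Sigma_\delta),\qquad
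\|\mathcal R_w\|\le C\lambda^{2.02}4^{-|w|}.
\end{equation}
We prove this by bounding first the size of $\mathcal R$, then its derivatives, and then the effect of distant fields.

Work in the frame of $\delta$, on the disc $|x|\le0.6\ell$, which contains $V_i$. Split $f$ into the contributions $f_k$ of the seven central fields and a far field $h$, with norm $\|h\|=\lambda^{-4}\|h\|_{C^{502}}$. The other sites are at least $1.7\ell$ from the origin \cite{voronoi}, and $2\pi\phi(x)=\lambda^{4|x|^2/\ell^2}$, so $\|h\|\le\lambda$. The seven fields and $V_i$ are determined by the twelve states $s_{T^a\delta}$ and $s_{ST^a\delta}$. (For a neighbor that is a defect, use the state defined by its own frame; this exists because the neighbor is good.) We regard $\mathcal R$ as a function of these states and of $h$, and let them range freely over a larger box. In this box the scalar components are at most $2\epsilon$ in size, and $\|h\|\le1$. The shapes are signed functions of bounded $L^1$ norm, with the support, integral and centroid prescribed in $\mathcal S$.

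On $V_i$ we have $f\ge\lambda^{7/3+O(\epsilon)}$ and $|\nabla f|\le C\ell f$. By Eq.~(\ref{identity}), $h$ changes $u-q$ by only $O(\ell^2\lambda^4)$, so to bound $\mathcal R$ we may set $h=0$. The decomposition of variance then gives
\[
u=\sum_ku_k+\sum_{k<k'}\frac{f_kf_{k'}}f\,|m_k-m_{k'}|^2 ,
\]
where $u_k$ and $m_k$ belong to field $k$ alone. Each field has radius $O(\sqrt\lambda)$, so
\[
f_k=v_k\phi(x-x_k)[1+O(\lambda^{0.4})],\quad m_k=x_k+O(\lambda^{0.4}),\quad u_k=\phi(x-x_k)[Q_k+O(\lambda^{2.4})].
\]
Thus $\sum_ku_k-q$ integrates over $V_i$ to $Q_i-v_i^2/4\pi+O(\lambda^{2.4})$.

A pair term is at most $C\ell^2\sqrt{f_kf_{k'}}\le\lambda^{2-O(\epsilon)}e^{-|x-z|^2/2}$, where $z$ is the midpoint of the pair. For nonadjacent pairs this bound gains a further factor $\lambda$. For adjacent pairs, the part outside the disc $|x-z|\le\ell/10$ contributes at most $\lambda^{2.04-O(\epsilon)}$, and the same is true in Eq.~(\ref{W}). If neither site is $i$, this disc misses $V_i$. On each of the six remaining discs, $f=(f_i+f_k)[1+O(\lambda^{0.8})]$, and $V_i$ coincides with the half--plane in Eq.~(\ref{W}). For small $\epsilon$ we conclude that $|\mathcal R|\le\lambda^{2.03}$ throughout the box.

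Next make a piecewise affine change of variables that fixes the domain of integration. Every derivative of order at most $500$ of $f$, $\nabla f$ or $\nabla^2f$, along a unit direction in the box, is $O(\ell^Cf)$. The corresponding derivatives of $\mathcal E_i$ and $U$ are therefore $O(\ell^C)$. On a segment of fixed length, the Landau--Kolmogorov inequality bounds the $k$th derivative of a function $F$ by a constant times $\|F\|_\infty^{1-k/500}\|F^{(500)}\|_\infty^{k/500}+\|F\|_\infty$. Hence the first two derivatives of $\mathcal R$ are at most $\lambda^{2.02}$ on the convex hull of the values that actually occur.

If $i$ has a defect as a neighbor, then $\Sigma_\delta\ge c$, and Eq.~(\ref{remainder}) follows from the bounds on $\mathcal R$ and $\mathcal R_w$ alone. Otherwise it follows from Taylor's formula, once we show that, for fixed linear maps $h_w$,
\begin{equation}\label{far}
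h=h_*+\sum_wh_w(s_{w\delta})+O(\Sigma_\delta),\qquad \|h_w\|\le C4^{-|w|}.
\end{equation}
Note that this also gives $\|h-h_*\|^2\le C\Sigma_\delta$.

For each point $z$ of the unit triangular lattice with $|z|\ge\sqrt3$, fix a word $w_z$ of length at most $C|z|$ that leads, in the perfect crystal, from $\delta$ to a bond at $D_*z$. Call $z$ {\em tame} if every bond met along $w_z$ in the actual pattern has $t\le c_1|z|^{-2}$, where $c_1$ is a small constant. Each step $T$ turns the frame by $\pi/3$. Each step $S$ moves it by $D_*\sqrt{1+\eta}$ in the direction $\vartheta$ and turns it by $\pi+\vartheta-\vartheta'$, where $\vartheta'$ belongs to the reversed bond. So for tame $z$ the field reached is a smooth function of the states along the path, and its site is within $\ell/100$ of $D_*z$. Its contribution to $h$, and the first two derivatives of this contribution, have norm at most $\lambda^{|z|^2/4}$. We define $h_w$ by summing over all $z$ the linearizations at zero states. The Taylor errors of the tame points add up to at most $\sum_z\lambda^{|z|^2/4}e^{C|z|}\Sigma_\delta\le C\Sigma_\delta$.

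Let $k$ be the least modulus of a point that is not tame, with $k=\infty$ if there is none. The fields reached for $|z|<k$ are distinct. Every point of the plane is within $0.58D_*$ of the lattice of spacing $D_*$, and sites are at least $\ell$ apart. So every other far site is at least $\max(1.7,k-1)\,\ell\ge k\ell/2$ from the origin. These sites contribute $O(\lambda^{k^2/16})$ to $h$, and so do the constant and linear terms with $|z|\ge k$. If $k$ is finite, the failure of tameness gives $\Sigma_\delta\ge e^{-Ck}\ge\lambda^{k^2/16}$. This proves Eq.~(\ref{far}), and with it Eq.~(\ref{remainder}).

We now show that $U$ penalizes strain. By Eq.~(\ref{W}), the term of neighbor $a$ in Eq.~(\ref{U}) is $W_*e^{\zeta_a}$, where
\[
\zeta_a=-\tfrac18D_*^2\eta_a+\chi(\eta_a,\alpha,\alpha_a).
\]
Here $\alpha_a$ is the mass deviation of the neighbor, and $\chi$ vanishes at zero and has uniformly bounded first and second derivatives. Dilating the starred crystal cannot lower its energy, so
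\[
0\le\partial_\eta\mathcal E=\Pi|V_*|-6W_*\big[D_*^2/8+O(1)\big]+O(\lambda^{2.02}).
\]
If $D_*=\ell$, then $W_*\asymp\ell\lambda^2$, which contradicts this. Hence $D_*>\ell$, the derivative vanishes, and $W_*\asymp\lambda^2/\ell^2$.

Use $e^\zeta\ge1+\zeta+\zeta^2/(2+|\zeta|)$ and $|\zeta_a|\le\epsilon\ell^2$. The term of neighbor $a$ then exceeds its affine approximation by at least
\[
(c/\epsilon)\lambda^2\eta_a^2-o(\lambda^2)(\alpha^2+\alpha_a^2).
\]
With $\gamma_a=\pi/3+\vartheta_{a+1}-\vartheta_a$, the area of the cell is
\[
|V_i|=\frac14\sum_a\Big[D_aD_{a+1}\tan\frac{\gamma_a}2-\frac12(D_a-D_{a+1})^2\cot\gamma_a\Big].
\]
The tangent is strictly convex and $\sum\gamma_a=2\pi$, so $\Pi|V_i|$ exceeds its affine approximation by at least $c\lambda^2\sum\vartheta_a^2-C\lambda^2\sum\eta_a^2$. Finally $Q_i=v_i^2\mu/\pi^2$, where $\mu=\int|y|^2\nu\ge\pi/2$. The first three terms of $U$ therefore exceed their affine approximation by at least $c\lambda^2\alpha^2-C\lambda^2|\alpha(\mu-\mu_*)|$.

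The constants in these three estimates do not depend on $\epsilon$, so for small $\epsilon$ the first absorbs the negative term in the second. Let $L_w$ be $\mathcal R_w$ plus the corresponding linear term of $U$, with $\alpha_a$ read from $s_{ST^a\delta}$. If neighbor $a$ is a defect this misreads $\alpha_a$, at a cost $O(W_*)=o(\lambda^2)\Sigma_\delta$. Since $U_*+\mathcal R_*=0$, we arrive at
\begin{equation}\label{local}
\mathcal E_i\ge\sum_wL_w(s_{w\delta})+c\lambda^2\Big[\alpha^2+\sum_a(\eta_a^2+\vartheta_a^2)\Big]-C\lambda^2|\alpha(\mu-\mu_*)|-o(\lambda^2)\Sigma_\delta .
\end{equation}

It remains to deal with the linear terms. When we average Eq.~(\ref{local}) over bonds, Eq.~(\ref{transport}) replaces them by $L(s_\delta)$, where $L=\sum_wL_w$. The mean of the six states at one site has no angular component and a sixfold symmetric shape, as does the state of a crystal. In a crystal all bonds have the same state, so on such states $L$ is the derivative of $\mathcal E$ at the starred crystal. This derivative vanishes in the directions $\alpha$ and $\eta$. In the direction of shape it is $\int b\,(\nu-\nu_*)$, where $\pi r_*^2=v_*$ and
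\[
b(y)=r_*^2\,(R-\phi*\Psi)(r_*y),\qquad
\Psi=\frac{|\nabla f|^2}{(1-f)^2}-2\nabla\cdot\frac{\nabla f}{1-f}=O(\lambda).
\]
Here $R$ is the variation of $\int u$, because $m$ minimizes squared error, and $\phi*\Psi$ is the variation of $\int q$. Both are evaluated in the starred crystal.

In that crystal $m(x)=o(1)$ for $|x|\le\ell/4$, and $|m(x)-x|\le C\ell$ everywhere. The Hessian of $R$ is therefore $2I+o(1)$ on the unit disc. Thus $b$ is sixfold symmetric, and $[b(y)-b(0)]/r_*^4\to|y|^2$ in $C^2$ on $|y|\le3K$. Its sublevel set $B=\{b<b_0\}$ of area $\pi$ is strictly convex, sixfold symmetric and close to the unit disc. Since $1_B$ is the unique minimizer of $\int b\nu$ on $\mathcal S$, the optimality of $\nu_*$ forces $\nu_*=1_B$.

We have $|b-b_0|\ge c\lambda^2\,{\rm dist}(y,\partial B)$. So for every $\nu\in\mathcal S$,
\[
\mathcal B(\nu):=\int b\,(\nu-\nu_*)=\int|b-b_0|\,|\nu-\nu_*|\ge c\lambda^2\|\nu-\nu_*\|_1^2 ,
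\]
and
\[
\lambda^2|\alpha(\mu-\mu_*)|\le C\epsilon\,\mathcal B(\nu)+o(\lambda^2)\,|\alpha|\,\|\nu-\nu_*\|_1 .
\]
By the symmetry of $b$, the mean of $L(s_\delta)$ over the six bonds of a site is $\mathcal B(\nu)$. For small $\epsilon$, half of this absorbs the term $C\epsilon\mathcal B$. We now average Eq.~(\ref{local}) and add Eq.~(\ref{defects}). By Eq.~(\ref{transport}),
\[
\Big\langle\sum_\delta\Sigma_\delta\Big\rangle\le C\Big\langle\sum_\delta\|s_\delta\|^2+\#\,\text{defects}\Big\rangle ,
\]
so all the $o(\lambda^2)$ terms are absorbed, and
\begin{equation}
\Omega+\Pi\ge c_\epsilon\lambda^2\Big\langle\sum_\delta\|s_\delta\|^2+\#\,\text{defects}\Big\rangle+\Pi\Pr(g\equiv0).
\end{equation}

For a minimizer the left side is at most zero. Almost surely, then, the pattern is nonempty, it has no defects, and every state vanishes. Its Voronoi cells are regular hexagons, and it is congruent to the starred crystal. We showed earlier that each maximizer of Eq.~(\ref{J}) with small $p$ minimizes $\Omega$ for one small $\lambda$ determined by $p$. The corresponding starred crystal is the set $G^{(p)}$. Conversely, any stationary pattern congruent to it has the same $\langle f\rangle$ and $\langle j\rangle$. Since $D_*\sim\ell\sim\sqrt{8\ln(1/p)}$, this proves Theorem 3.

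To summarize, the best boundaries for a large, sparsely firing population are very different from those for a single neuron. They are closed curved surfaces even for Gaussian inputs, and their local form does not depend on the input distribution. They also use every input dimension: by Eqs.~(\ref{identity}) and (\ref{theta}), patterns that depend on only $k\ge2$ projections have $\langle j\rangle\le kp$, against the optimum $(d-o(1))p$. In the plane the optimum is an exact triangular lattice, and its tuning curve is close to a sum of Gaussian bumps of width $\sigma$. In three, eight and twenty--four dimensions the known values of $\Delta_d$ \cite{packing} make Eq.~(\ref{expansion}) explicit, but there we have identified only the asymptotic density of the optimal arrangement. We have not estimated $p_0$. The advantage of the triangular lattice over, say, a square one is small, of order $p\ln(1/p)$ nats, and the theory does not fix the relative orientations of different neurons. Within these limits, the grid follows from maximizing information over all possible decision regions.

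\end{document}
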